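# An Additive Count of Matrix Products for the Truncated Generalized Inverses of a Matrix, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Schreiber gave iterations, built from matrix products, for the truncated generalized inverse $A^+(\varepsilon)$ and the associated projector $P(\varepsilon)$. If $\|A\|_2\le1$ and no singular value is closer than $2^{-L}$ to the threshold $\varepsilon$, these iterations use on the order of $L$ products. Running them for $p$ such thresholds takes on the order of $pL$.

We show that the true cost is the sum $N=p+L$. We work in exact arithmetic and do not charge for linear combinations. However the thresholds are placed, all $p$ generalized inverses, or all $p$ projectors, can be computed to error $\eta$ with $N+O(N^{3/4}\log N)$ products, provided that $\log\log(1/\eta)\le N^{3/4}$. For separated thresholds not exceeding $1/2$ and for $\eta\le1/(5p)$, at least $N-\log_2p-8$ products are needed in the worst case, even with adaptively chosen coefficients.

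Under the same gap assumption, the $p$ ranks of an $m\times n$ matrix can be found from traces and inner products after $O(L+\sqrt p+\log 2p\,\log\log 4m)$ matrix products.

**Key Words:** Matrix computation, truncated singular value decomposition, spectral projector, Newton iteration, nonscalar complexity.

## 1. Introduction

Pan and Schreiber [11] showed how to suppress the singular values of $A$ below a threshold $\varepsilon$ by matrix multiplication. They obtain the truncated matrix $A(\varepsilon)$, its generalized inverse $A^+(\varepsilon)$, the projector $P(\varepsilon)$ onto its range, and its rank. Several of their applications involve more than one threshold: the rank as a function of $\varepsilon$, projectors onto bands of singular vectors, and bisection [11, Remark 9.3]. So does the choice of a regularization parameter in least squares.

How much of the work done for one threshold must be repeated for the next? Their projector iteration builds $\varepsilon$ into its first iterate and then magnifies the neighborhood of that one point, so it appears that nothing can be saved. We find that asymptotically nearly everything can.

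Suppose that $\|A\|_2\le1$ and that every singular value is at least $2^{-L}$ away from each of $p$ given thresholds. Counting matrix products in exact arithmetic, we

- compute all the $A^+(\varepsilon_j)$, all the $P(\varepsilon_j)$, or all the $A(\varepsilon_j)$ to error $\eta$ with
$$p+L+O\big(L^{1/4}\sqrt p+(L^{3/4}+\log\log(1/\eta))\log 2p\big)\tag{1.1}$$
products;
- prove that the first two families require $p+L-\log_2p-8$ products in the worst case, if the thresholds are separated and at most $1/2$ and if $\eta\le1/(5p)$;
- show that, for the projectors at such thresholds, the price of one product per threshold sets in at $\eta\approx p^{-1/2}$, up to logarithmic factors;
- compute all $p$ ranks at a cost that grows like $L+\sqrt p$, apart from a term doubly logarithmic in the dimension.

Concerning the method, we store the matrices produced by a limiting form of the scaled Newton iteration of [11]. A weighted sum of squares formed from them approximates a small power of the distance from a singular value to a threshold. A small power is well conditioned and hence cheap to invert, and a comparison with the threshold then costs $o(L)$ products. We use such comparisons to carry out a binary search for all the singular values at once.

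Concerning earlier work, the iterations for a single inverse, projector or polar factor have been accelerated by scaling [8], [14], by optimized compositions [3], by higher-radix kernels [15], and by adaptive coefficients [18]. Applied threshold by threshold, they still give a worst-case count of order $pL$. Tchebychev expansions, as used for estimating ranks [17], share their basis among all thresholds, but their degree must be of order $2^L$ to resolve the gaps. We have not found the joint count studied before.

Spectral divide and conquer [5], [6], [16] avoids repeated work by computing bases and passing to smaller matrices. Those operations are outside our model, and we claim no advantage over a full SVD when they are available.

Several ingredients are borrowed. Repeated squaring is used to expose eigenvalues by Yau and Lu [19] and in Kitaev's phase estimation [10]. The representation of a fractional power of a distance by a sum over scales is the idea of Assouad's embedding [4]. Our table evaluation follows Paterson and Stockmeyer [12], and our use of traces follows Preparata and Sarwate [13].

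### 1.1 Contents.

Section 2 fixes the model, and Section 3 reviews three iterations from [11]. Section 4 proves the distance estimate, which Section 5 turns into a comparison and an inverse. The simultaneous search is in Section 6, and the upper bounds follow in Section 7. Section 8 contains the lower bound. Section 9 discusses limitations.

## 2. Notation

Let $A\in R^{m\times n}$ have the SVD $A=U\Sigma V^T$, with $\|A\|_2\le1$. The matrix $A(\varepsilon)$ retains the singular values greater than $\varepsilon$. Its Moore-Penrose inverse is $A^+(\varepsilon)$, and $P(\varepsilon)=AA^+(\varepsilon)$. We write $\log$ for the logarithm to base two. All constants implied by $O(\cdot)$ are absolute.

We are given an integer $L\ge2$, a tolerance $0<\eta\le1/4$, and thresholds
$$\delta\le\varepsilon_1<\cdots<\varepsilon_p\le1,\qquad\delta\equiv2^{-L}.$$
A number $\sigma\in[0,1]$ is *admissible* if $|\sigma-\varepsilon_j|\ge\delta$ for all $j$. In particular, zero is admissible. The matrix $A$ is admissible if all its singular values are. We put $b=\lceil\log(p+1)\rceil$, so that $p<2^b\le2p$.

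A *scheme* starts from $A$ and identity matrices and forms transposes, real linear combinations, and products. Its *cost* is the number of products. In our upper bounds, the coefficients depend on $L$, $\eta$ and the thresholds, but not on the entries of $A$.

A polynomial $h(AA^T)$ acts on the $i$th column of $U$ as multiplication by $h(\sigma_i^2)$, where $\sigma_i=0$ for $i>n$. We may therefore describe a computation with such matrices by following one scalar $\sigma$. Multiplying two quantities that depend on $\sigma$ costs one matrix product.

## 3. Three Basic Iterations

We use Newton's iteration for the reciprocal and the cubic iteration [11, (9.6)] in the following forms.

**Lemma 3.1.** *Let $0<\psi_-\le\psi_+$ and $t=\lceil\log(\psi_+/\psi_-)\rceil$. Put $w_0=1/\psi_+$ and $w_{k+1}=w_k(2-\psi w_k)$. If $0\le\psi\le\psi_+$, then $0<w_t\le2/\psi_-$. If also $\psi\ge\psi_-$, then $1/2\le\psi w_t\le1$.*

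**Proof.** We have $1-\psi w_k=(1-\psi/\psi_+)^{2^k}\in[0,1]$. Hence $w_k\le w_{k+1}\le2w_k$, and $w_t\le2^t/\psi_+\le2/\psi_-$. For $\psi\ge\psi_-$ the last residual is at most $\exp(-1)$. QED

**Lemma 3.2.** *Let $\rho\in[0,1]$ satisfy $|2\rho-1|\ge2^{-a}$, where $a\ge1$, and let $0<\zeta\le1/4$. The iteration $\rho\mapsto3\rho^2-2\rho^3$ stays in $[0,1]$. After $O(a+\log\log(1/\zeta))$ steps it is within $\zeta$ of the endpoint nearer to its starting value.*

**Proof.** For $z=2\rho-1$ the map is $z\mapsto z(3-z^2)/2$. It preserves $[-1,1]$ and the sign of $z$, and it never decreases $|z|$. It multiplies $|z|$ by at least $9/8$ while $z^2\le3/4$. Afterwards the distance $d$ from $\rho$ to the endpoint is below $1/6$, and each step replaces $3d$ by at most $(3d)^2$. QED

The third iteration is
$$T_0=\lambda^2AA^T,\qquad T_{i+1}=4T_i(I-T_i),\tag{3.1}$$
where $\lambda\in[1/4,1/2]$ will be chosen below. This is the recurrence obeyed by $\frac12AX_i$ in the scaled Newton iteration [11, (4.1)] when every acceleration parameter equals two. The matrices $T_0,\dots,T_L$ cost $L+1$ products, and the eigenvalue of $T_i$ belonging to $\sigma$ is
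$$\tau_i(\sigma)=\sin^2\big(2^i\arcsin(\lambda\sigma)\big).\tag{3.2}$$

## 4. Estimating the Distance to a Threshold

For $\sigma,\varepsilon\in[0,1]$ write $\theta=\arcsin(\lambda\sigma)$ and $\phi=\arcsin(\lambda\varepsilon)$. Both angles lie in $[0,\pi/6]$. By (3.2),
$$y_i\equiv\tau_i(\sigma)-\tau_i(\varepsilon)=\sin\big(2^i(\theta-\phi)\big)\,\sin\big(2^i(\theta+\phi)\big).\tag{4.1}$$
The first factor magnifies the distance from $\sigma$ to $\varepsilon$. The second can spoil this, since (3.1) folds the interval at every step. We choose $\lambda$ to keep the thresholds away from the folds.

Throughout, $s$ is an integer with $2^s\ge8(L+1)$, so that $s\ge5$. Call $\varepsilon$ *$s$-regular* if
$$|2^{i+1}\phi-k\pi|\ge2^{1-s}\qquad\text{for all integers }0\le i\le L,\ k\ge1.\tag{4.2}$$
Zero is $s$-regular, and regularity persists when $s$ is increased.

**Lemma 4.1.** *For $0<\varepsilon\le1$, the set of $\lambda\in[1/4,1/2]$ for which $\varepsilon$ is not $s$-regular has measure at most $\frac43(L+1)2^{-s}$.*

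**Proof.** We have $\phi\le\pi\varepsilon/6$ and $d\phi/d\lambda\ge\varepsilon$. Fix $i$. A violation of (4.2) implies $k\pi/2\le2^{i+1}\phi$, and so $k\le2^{i+1}\varepsilon/3$. Each such $k$ excludes an interval of length at most $2^{2-s}/(2^{i+1}\varepsilon)$. Sum over $k$ and $i$. QED

In particular, with
$$s_0\equiv\lceil\log(8p(L+1))\rceil,\tag{4.3}$$
the $p$ thresholds together exclude a set of measure at most $1/6$. Hence some $\lambda\in[1/4,1/2]$ makes all of them $s_0$-regular.

Let $g\ge1$ be an integer. Let $S$ be the set of multiples of $s$ in $[0,L]$, and put $f=|S|$. Then $f\le L/s+1$ and $f\le2^{s-3}$. The *record* of $\varepsilon$ consists of the $f+1$ numbers
$$\tau_i(\varepsilon)\quad(i\in S),\qquad\phi^{1/g},$$
all of which lie in $[0,1]$. From the record and the $\tau_i(\sigma)$ we form
$$q=\sum_{i\in S}2^{-i/g}y_i^2,\qquad\psi=q\,(q+\phi^{1/g}).\tag{4.4}$$
We now show that $\psi$ is a rough $g$th root of $|y_0|=\lambda^2|\sigma^2-\varepsilon^2|$.

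**Theorem 4.2.** *Let $\sigma,\varepsilon\in[0,1]$. If $\varepsilon$ is $s$-regular and $|\sigma-\varepsilon|\ge\delta$, then*
$$2^{-18s}\,|y_0|^{1/g}\le\psi\le2^{18s}\,|y_0|^{1/g}.$$

**Proof.** Put $d=|\theta-\phi|$ and $d_+=\theta+\phi$. Then $\delta/4\le d\le\pi/6$ and $d\le d_+\le\pi/3$. We first prove
$$2^{-8s-3}d^{1/g}\le q\le2^sd^{1/g}.\tag{4.5}$$
By (4.1), $y_i^2\le\min(1,2^id)^2\le(2^id)^{1/g}$. Thus $q\le fd^{1/g}$, which gives the upper bound.

For the lower bound we select one term. If $d>2^{-s}$, take $i=0$. Otherwise take the largest $i\in S$ with $2^id\le2^{-s}$. Put $h=2^id$. Then
$$2^{-2s}\le h\le1.$$
This is clear in the first case. In the second, either $i+s\in S$, and maximality gives $2^sh>2^{-s}$, or $i+s>L$, and $2^sh\ge2^Ld\ge1/4$.

Next, $2^id_+$ is at distance at least $h$ from every multiple of $\pi$. In the first case this follows from $d\le d_+\le\pi/3$. In the second, $2^id_+\ge h$ settles the nonpositive multiples. Also $|2^id_+-2^{i+1}\phi|=h\le2^{-s}$, so by (4.2) the distance to any positive multiple is at least $2^{-s}\ge h$.

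Since $|\sin x|\ge(2/\pi)\operatorname{dist}(x,\pi Z)$, equation (4.1) yields
$$y_i^2\ge(2/\pi)^4h^4\ge2^{-8s-3}.$$
Moreover $2^{-i/g}\ge d^{1/g}$, because $h\le1$. This proves (4.5).

Now let $M=\max(d,\phi)$. Then $M\le d_+\le3M$, and so $|y_0|=\sin d\,\sin d_+$ lies between $dM/3$ and $3dM$. By (4.5),
$$2^{-8s-3}M^{1/g}\le q+\phi^{1/g}\le2^{s+1}M^{1/g}.$$
Therefore $\psi/|y_0|^{1/g}$ lies between $2^{-16s-6}/3$ and $3\cdot2^{2s+1}$. As $s\ge5$, the theorem follows. QED

## 5. Comparison and Inversion from the Stored Iterates

Define
$$\mu=\delta^2/16,\qquad K=2^{19sg},\qquad\Gamma=L/s+L/g+sg.$$
If $|\sigma-\varepsilon|\ge\delta$, then $\mu\le|y_0|\le1$.

In Section 6 the record will itself be a computed quantity, so we allow for errors in it. An *approximate record* of $\varepsilon$ is a list of numbers in $[0,1]$, each within $2^{-21s}\mu$ of the corresponding entry of the record. A tilde marks quantities formed from it.

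**Theorem 5.1.** *Let $\sigma,\varepsilon\in[0,1]$, with $\varepsilon$ $s$-regular, and let $0<\zeta\le1/4$. Suppose the $\tau_i(\sigma)$ and an approximate record of $\varepsilon$ are given.*

*(i) With $O(\Gamma)$ products we can compute $\omega$ such that $0<\omega\le K/\mu$ and, if $|\sigma-\varepsilon|\ge\delta$,*
$$1/K\le\omega|y_0|\le K.$$

*(ii) With $O(\Gamma+\log\log(1/\zeta))$ products we can compute a number that lies in $[1-\zeta,1]$ if $\sigma\ge\varepsilon+\delta$, and in $[0,\zeta]$ if $\sigma\le\varepsilon-\delta$.*

*The operations and their coefficients depend only on $L,s,g,\zeta$.*

**Proof.** Form $\tilde y_i$, $\tilde q$ and $\tilde\psi$ as in (4.4), using $f+1$ products. We always have $|\tilde y_i|\le1$, $0\le\tilde q\le f$ and $0\le\tilde\psi\le2^{2s}$. With $\gamma=2^{-21s}\mu$,
$$|\tilde y_i-y_i|\le\gamma,\qquad|\tilde q-q|\le2f\gamma,\qquad|\tilde\psi-\psi|\le7f^2\gamma\le2^{-19s}\mu.$$
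If $|\sigma-\varepsilon|\ge\delta$, Theorem 4.2 gives $\psi\ge2^{-18s}\mu^{1/g}\ge2^{-18s}\mu$. In that case both $\tilde\psi/\psi$ and $\tilde y_0/y_0$ lie in $[1/2,3/2]$.

Apply Lemma 3.1 to $\tilde\psi$ with
$$\psi_-=2^{-18s-1}\mu^{1/g},\qquad\psi_+=2^{2s}.$$
This takes $O(s+L/g)$ products, and the result $w$ always satisfies $0<w\le2^{19s}\mu^{-1/g}$. If $|\sigma-\varepsilon|\ge\delta$, then $1/3\le\psi w\le2$, and Theorem 4.2 gives
$$2^{-19s}\le w|y_0|^{1/g}\le2^{19s}.$$
Taking $\omega=w^g$ proves (i).

For (ii), put $\rho=\frac12+\omega\tilde y_0/(4K)$. If $|\sigma-\varepsilon|\ge\delta$, then $2\rho-1$ has the sign of $\sigma-\varepsilon$, and
$$1/(4K^2)\le|2\rho-1|\le3/4.$$
Apply Lemma 3.2 with $a=38sg+2$. QED

At $\varepsilon=0$ the same computation supplies an initial iterate for Newton's method.

**Lemma 5.2.** *Given $T_0,\dots,T_L$, with $O(\Gamma+\log\log(1/\eta))$ products we can compute a matrix $X$ such that*
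$$\|XP(\varepsilon)-A^+(\varepsilon)\|_2\le\eta/2\quad\text{for every }\varepsilon\ge\delta,\qquad\|X\|_2\le2^t/\delta,$$
*where $t=O(sg+\log\log(1/\eta))$.*

**Proof.** Use Theorem 5.1(i) with $\varepsilon=0$ and its exact record, and let $W$ be the matrix with eigenvalues $\omega$. Put
$$X_0=\frac{\lambda^2}{4K}A^TW,\qquad X_{k+1}=X_k(2I-AX_k).$$
Each $V^TX_kU$ is diagonal. Let $\xi_k$ be its entry belonging to $\sigma$.

For $\sigma\ge\delta$, the number $\sigma\xi_0=y_0\omega/(4K)$ lies in $[1/(4K^2),1/4]$. For $\sigma<\delta$, the bound $\omega\le K/\mu$ gives $0\le\xi_0\le\sigma/\delta^2$. In both cases $0\le\sigma\xi_0\le1$ and $0\le\xi_0\le1/\delta$. Consequently
$$1-\sigma\xi_k=(1-\sigma\xi_0)^{2^k},\qquad0\le\xi_k\le2^k/\delta.$$
Take $X=X_t$, where $t$ is the least integer with $2^t\ge4K^2\ln(2/(\delta\eta))$. Then $|\xi_t-1/\sigma|\le\eta/2$ for $\sigma\ge\delta$. The bound on $t$ follows from $\log L\le s$. QED

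**Remark 5.1.** The stored iterates can also serve a threshold that is announced later. Draw $\lambda$ uniformly, and take $g=\lceil L^{1/3}\rceil$ and $s=\lceil L^{1/3}+\log(8(L+1))\rceil$. By Lemma 4.1, any fixed $\varepsilon\in[\delta,1]$ is $s$-regular with probability at least $1-2^{-L^{1/3}}$. If it is, and if the singular values are at least $\delta$ away from it, then Theorem 5.1 gives $P(\varepsilon)$ to error $\eta$ with $O(L^{2/3}+\log\log(1/\eta))$ further products.

## 6. Simultaneous Bisection

Pad the list of thresholds by putting $\varepsilon_j=\varepsilon_p$ for $p<j<2^b$. Let $\nu(\sigma)$ be the number of indices $1\le j<2^b$ with $\varepsilon_j<\sigma$. Thus
$$\nu(\sigma)\ge j\quad\text{if and only if}\quad\sigma>\varepsilon_j.\tag{6.1}$$
We compute the $b$ binary digits of $\nu(\sigma)$, the most significant first. Given the first $l-1$ digits, the next is decided by comparing $\sigma$ with $\varepsilon_j$, where $j$ consists of those digits followed by $10\cdots0$.

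Different singular values call for different thresholds. But the threshold enters Theorem 5.1 only through its record. One matrix computation therefore makes all these comparisons, provided that we can select the proper record for each singular value.

For $\beta_1,\dots,\beta_l\in[0,1]$ and a real table $F$ indexed by $a\in\{0,1\}^l$, put
$$\pi_a=\prod_{i:\,a_i=1}\beta_i\prod_{i:\,a_i=0}(1-\beta_i),\qquad\hat F=\sum_aF(a)\,\pi_a.$$

**Lemma 6.1.** *Given the $\beta_i$, the values $\hat F$ for any $r\ge1$ tables can be computed with $O(r+\sqrt{r2^l})$ products. If $F$ takes values in $[0,1]$ and $|\beta_i-a_i|\le\zeta$ for all $i$, then $\hat F\in[0,1]$ and $|\hat F-F(a)|\le l\zeta$.*

**Proof.** The weights are nonnegative and sum to one, and $\pi_a\ge1-l\zeta$. This proves the second assertion.

For the first, split an index into its leading $l_1$ digits $u$ and its remaining $l_2$ digits $v$. Let $\pi_u$ and $\pi'_v$ be the weights of the two parts. One product turns a weight $\pi$ into both $\pi\beta_i$ and $\pi-\pi\beta_i$, so all these weights cost at most $2^{l_1}+2^{l_2}$ products. Each table then costs $2^{l_2}$ more, since
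$$\hat F=\sum_v\pi'_v\Big(\sum_uF(u,v)\,\pi_u\Big).$$
Take $l_2=0$ if $r\ge2^l$. Otherwise take $2^{l_2}$ within a factor of two of $\sqrt{2^l/r}$. QED

The following algorithm has integer parameters $g_1,\dots,g_b\in[1,L^{1/3}]$.

> **ALGORITHM DIGITS.**
>
> INPUT: An admissible $A$, the thresholds, $L$, and $0<\zeta\le1/4$.
>
> OUTPUT: Matrices $B_1,\dots,B_b$.
>
> STEP 0 [CHOOSE THE SCALE]: Choose $\lambda$ so that all the thresholds are $s_0$-regular. Set $\zeta_0:=2^{-21(s_0+L)}\mu/b$.
>
> STEP 1 [STORE]: Compute $T_0,\dots,T_L$ by (3.1).
>
> STEP 2 [SEARCH]: For $l=1,\dots,b$, set $g:=g_l$ and $s:=s_0+\lceil L/g^2\rceil$, and do the following.
>
> (a) For every string $a$ of $l-1$ digits, tabulate the record of the threshold with binary index $a10\cdots0$.
>
> (b) Evaluate these $f+1$ tables at $B_1,\dots,B_{l-1}$ by Lemma 6.1.
>
> (c) Use the results as the approximate record in Theorem 5.1(ii), with tolerance $\zeta_0$. Call the output $B_l$.
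>
> STEP 3 [REFINE]: Apply Lemma 3.2 to each $B_l$, with tolerance $\zeta$.

**Theorem 6.2.** *The outputs $B_l$ are polynomials in $AA^T$. At every admissible $\sigma$, their values lie in $[0,1]$ and are within $\zeta$ of the binary digits of $\nu(\sigma)$. If all the $g_l$ equal $g$, the cost is*
$$L+O\big(g\sqrt p+bL/g+b\log\log(1/\zeta)\big).\tag{6.2}$$
*If $g_l=\lfloor\min(2^{(b-l)/4},L^{1/3})\rfloor$, the cost is*
$$O\big(L+\sqrt p+b\log\log(1/\zeta)\big).\tag{6.3}$$

**Proof.** Fix an admissible $\sigma$. Suppose that the first $l-1$ values lie in $[0,1]$ and are within $\zeta_0$ of the true digits. By Lemma 6.1, step (b) returns numbers in $[0,1]$ within $b\zeta_0$ of the record of the correct threshold. Since $s\le s_0+L$, they form an approximate record. That threshold is $s$-regular, so Theorem 5.1 gives the next digit within $\zeta_0$. Induction and Lemma 3.2 prove correctness.

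For the cost, note that $f\le g^2+1$ and $s_0=O(b+\log L)$. Because $g\le L^{1/3}$, both $g^2$ and $g\log L$ are $O(L/g)$. Hence
$$\Gamma=O(L/g+gb).\tag{6.4}$$
Also $\log\log(1/\zeta_0)=O(\log(L+b))=O(s)$. Round $l$, including its tables, therefore costs
$$O\big(g_l2^{l/2}+L/g_l+g_lb\big).$$
For constant $g_l$, summation and $b^2=O(\sqrt p)$ give (6.2). For the second choice, the three terms sum to $O(\sqrt p)$, $O(L+bL^{2/3})$ and $O(bp^{1/4})$. Since $bL^{2/3}\le L+b^3$, we obtain (6.3). QED

**Remark 6.1.** Simultaneous bisection alone, with each comparison made directly by the cubic iteration, would spend on the order of $bL$ products on comparisons. The stored iterates remove the factor $b$ from the leading term.

## 7. Computing the Generalized Inverses, Projectors and Ranks

Divide the digits into two groups, of $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$. Let $E_u$ and $E'_v$ be the matrices whose eigenvalues are the weights $\pi_u$ and $\pi'_v$ of Lemma 6.1. They cost $O(\sqrt p)$ products. If $j$ has leading digits $u$ and trailing digits $v$, put
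$$\hat P_j=\sum_{u'>u}E_{u'}+E_u\sum_{v'\ge v}E'_{v'}.\tag{7.1}$$
This is $\hat F$ for the table that equals one on the indices $\nu\ge j$ and zero elsewhere. By (6.1) and Lemma 6.1,
$$\|\hat P_j-P(\varepsilon_j)\|_2\le b\zeta.\tag{7.2}$$

**Theorem 7.1.** *Let $1\le g\le L^{1/3}$ be an integer. For each of the families*
$$\{P(\varepsilon_j)\}_{j=1}^p,\qquad\{A(\varepsilon_j)\}_{j=1}^p,\qquad\{A^+(\varepsilon_j)\}_{j=1}^p$$
*there is a scheme that computes every member with 2-norm error at most $\eta$, for all admissible $A$, at cost*
$$p+L+O\big(g\sqrt p+bL/g+b\log\log(1/\eta)\big).$$

**Remark.** The choice $g=\lfloor L^{1/4}\rfloor$ gives (1.1).

**Proof.** Run DIGITS with all $g_l=g$. For any matrix $Y$ with $m$ columns, the matrices $YE_u$ cost $O(\sqrt p)$ products. By (7.1), each $Y\hat P_j$ then costs one product. The same holds for multiplication on the right.

For the first two families, take $\zeta=\eta/b$ and return $\hat P_j$ or $\hat P_jA$.

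For the third, compute $X$ by Lemma 5.2, using the same $s$, $g$ and $T_i$. Take $\zeta=\eta\delta2^{-t}/(2b)$ and return $X\hat P_j$. By (7.2),
$$\|X\hat P_j-A^+(\varepsilon_j)\|_2\le b\zeta\|X\|_2+\eta/2\le\eta.$$
In every case $\log\log(1/\zeta)=O(\Gamma+\log\log(1/\eta))$. The count follows from (6.2) and (6.4). QED

For the ranks, the last $p$ products are unnecessary. The trace of a product is an entrywise inner product, which takes only $O(m^2)$ scalar operations.

**Theorem 7.2.** *Let $A\in R^{m\times n}$ be admissible. All the numbers $\operatorname{rank}A(\varepsilon_j)$ can be found exactly from $O(p)$ traces and inner products, after*
$$O\big(L+\sqrt p+b\log\log 4m\big)$$
*matrix products. For any integer $1\le g\le L^{1/3}$, the number of products can also be made*
$$L+O\big(g\sqrt p+bL/g+b\log\log 4m\big).$$

**Proof.** Use Theorem 6.2 with $\zeta=1/(4mb)$. By (7.2), $\operatorname{trace}\hat P_j$ is within $1/4$ of the rank. Evaluate it from (7.1) and round. QED

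**Remark 7.1.** Fix $0<\gamma\le1$, and let $p\le L^{2-\gamma}$ and $\log\log4m\le\sqrt L$. With $g=\lfloor L^{\gamma/4}\rfloor$, all $p$ ranks cost $(1+o(1))L$ products as $L\to\infty$.

## 8. Optimality of the Count

A degree argument suggests that about $L$ products are needed, and a dimension argument suggests about $p$. We show that these requirements add. The early products have too low a degree to vary appreciably across a gap, so the later ones must supply $p$ independent jumps.

Call the thresholds *separated* if $\varepsilon_{j+1}-\varepsilon_j\ge2\delta$ for all $j<p$. If this fails, two consecutive truncations agree for every admissible $A$.

**Theorem 8.1.** *Let the thresholds be separated, with $\varepsilon_p\le1/2$, and let $\eta<1/(4\sqrt p)$. There is an admissible diagonal matrix $A$ of order $O(2^L)$ for which every scheme that computes all the $P(\varepsilon_j)$, or all the $A^+(\varepsilon_j)$, with 2-norm error at most $\eta$ has cost*
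$$k\ge p+L-16\eta^2p^2-\log p-7.$$
*This holds even if the scheme and its coefficients are chosen with full knowledge of $A$.*

**Proof.** Let $G$ consist of the points $\pm\varepsilon_j\pm\delta$, together with those points $\sin(i\delta)$, for integers $i$ with $|i\delta|\le\pi/2$, whose absolute values are admissible. Let $A$ have the points of $G$ on its diagonal. Separation implies that $A$ is admissible and of order $O(1/\delta)$.

The gaps $(\pm\varepsilon_j-\delta,\pm\varepsilon_j+\delta)$ lie in $[-3/4,3/4]$. In the variable $\arcsin x$, each therefore has length at most $4\delta$. Their endpoints belong to $G$, so every point of $[-\pi/2,\pi/2]$ is within $2\delta$ of $\arcsin G$.

Run the scheme with an indeterminate $x$ in place of $A$. Its products are polynomials $v_1,\dots,v_k$ with $\deg v_i\le2^i$. Its outputs $h_1,\dots,h_p$ lie in the span of $1,x,v_1,\dots,v_k$. Put $\chi_j=h_j$ for projectors and $\chi_j=xh_j$ for generalized inverses. In either case, $\chi_j$ is within $\eta$ of the indicator of $|x|>\varepsilon_j$ on $G$. Thus the $p\times p$ matrix
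$$J_{ij}=\chi_j(\varepsilon_i+\delta)-\chi_j(\varepsilon_i-\delta)$$
satisfies
$$\|J-I\|_F^2\le4\eta^2p^2.\tag{8.1}$$

Let $C\subset R^p$ be any subspace such that, for every $\mathbf c\in C$, the polynomial $\chi=\sum c_j\chi_j$ is zero or has degree at most $d\equiv1/(16p\delta)$. We claim that
$$\dim C\le16\eta^2p^2<p.\tag{8.2}$$

Take a unit vector $\mathbf c\in C$, and let $M=\max_{[-1,1]}|\chi|$. On $G$ we have $|\chi|\le\frac54\sqrt p$. Bernstein's inequality states that a trigonometric polynomial of degree at most $d$ and maximum modulus $M$ has derivative bounded by $dM$. Applied to $\chi(\sin\theta)$, it gives
$$M\le\tfrac54\sqrt p+2\delta dM,$$
and hence $M\le2\sqrt p$. It also bounds each component of $J\mathbf c$ by $4\delta dM$. So
$$\|J\mathbf c\|_2\le8p\delta d=\tfrac12,\qquad\|(J-I)\mathbf c\|_2\ge\tfrac12.$$
Summing squares over an orthonormal basis of $C$ and using (8.1) proves (8.2). (This last step adapts the usual rank bound for a perturbed identity matrix [1].)

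Put $i_0=L-5-\lceil\log p\rceil$. Suppose first that $i_0\ge0$. Let $C$ consist of those $\mathbf c$ for which $\sum c_jh_j$ lies in the span of $1$, $x$ and the $v_i$ with $i\le\min(i_0,k)$. The corresponding $\chi$ have degree at most $2^{i_0}+1\le d$, and
$$\dim C\ge p-\max(k-i_0,0).$$
By (8.2), $k>i_0$ and $k\ge p+i_0-16\eta^2p^2$.

If $i_0<0$, let $C$ consist of those $\mathbf c$ with $\sum c_jh_j=0$. Then $\dim C\ge p-k-2$, and (8.2) gives $k\ge p+i_0-1-16\eta^2p^2$. Both cases imply the theorem. QED

Together, (1.1) and Theorem 8.1 answer the question of Section 1.

**Corollary 8.2.** *Put $N=p+L$. Let the thresholds be separated and at most $1/2$. Suppose that $\eta\le1/(5p)$ and $\log\log(1/\eta)\le N^{3/4}$. Let $k$ be the least cost of a scheme that computes all the $A^+(\varepsilon_j)$ to error $\eta$, for admissible matrices of every size. Then*
$$N-\log p-8\le k\le N+O(N^{3/4}\log N).$$
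*The same bounds hold for the projectors.*

**Remark 8.1.** Theorem 8.1 gives $(1-o(1))N$ as $N\to\infty$ whenever $p\eta^2\to0$. For projectors this condition is nearly necessary, as the following standard approximate rank argument shows (compare [2]).

The indicator of $\nu\ge j$ is the inner product of two zero-one vectors indexed by dyadic intervals. One marks the $b+1$ intervals containing $\nu$. The other marks a partition of $[j,2^b)$ into at most $b$ intervals. The Johnson-Lindenstrauss lemma [9] maps any $M$ vectors into dimension $O(\gamma^{-2}\log M)$ while changing each inner product by at most $\gamma$ times the product of the norms. Take $\gamma=\eta/(2b+2)$. Then the $p$ tables behind (7.1) are within $\eta/2$ of tables that span a space of dimension $r=O(b^3/\eta^2)$.

Evaluate a basis of that space by Lemma 6.1, with $\zeta=\eta/(2b)$. Since $\hat F$ is linear in $F$ and is an average of its entries, linear combinations now give all the projectors within $\eta$. Thus the term $p$ in Theorem 7.1 may be replaced by $O(r+\sqrt{rp})$, which is $o(p)$ when $p\eta^2/b^3\to\infty$.

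## 9. Discussion

Under the hypotheses of Corollary 8.2, the work of resolving the gaps is done once for the whole spectrum. To leading order, each bit of resolution costs one product and each threshold costs one more, however the thresholds are clustered.

The result concerns counts in exact arithmetic. The constants in the lower-order terms are large, and we report no experiments. With constant $g$, the tables take $O(g^2p)$ matrix additions and scalings, which our model does not charge for. We have not analyzed rounding errors, and in particular our proofs do not cover errors that fail to commute with $AA^T$.

Two questions remain open here. One is the true size of the second-order term in Corollary 8.2. The other is whether the term $\sqrt p$ is needed for the ranks, for which we have proved only upper bounds.
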